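# How deep must a transformer be to align tokens? Tight Depth Bounds for Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Softmax attention can approximate optimal transport (OT) between two sets of $n$ embeddings, and its accuracy improves with depth. We determine how much depth is necessary. The optimal dimension-free depth is $\Theta(n)$ for exact alignment and $\widetilde\Theta(\min\{n,1/\varepsilon\})$ for an $\varepsilon$-optimal plan. For the plan with entropy regularization $\lambda$, measured in Hilbert's projective metric, it is $\exp(\Theta(1/\lambda))$ at constant error and $\Theta(\log\frac1\varepsilon/\log\log\frac1\varepsilon)$ at fixed $\lambda$ and error $\varepsilon$. The lower bounds are unconditional. They hold for bidirectional transformers without positional encodings, with any width, any real weights and exact arithmetic, once the embedding dimension exceeds a polynomial in the numbers of tokens, heads and feedforward units. The proof uses the Borsuk–Ulam theorem to rotate the input into a position where the given network can only pass messages locally. For architectures outside this class, we show that approximating the regularized plan is P-hard.

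## 1 Introduction

A successful way to interpret transformers is to exhibit weights under which their layers run a known algorithm (von Oswald et al., 2023; Ahn et al., 2023). Such a construction shows that a certain depth suffices. It does not rule out a different mechanism that uses far fewer layers.

We study this issue for token alignment. Given $x_1,\dots,x_n$ and $y_1,\dots,y_n$ in the unit ball of $\mathbb R^d$, put $C_{ij}=\|x_i-y_j\|^2$ and
$$\mathrm{OPT}=\min\{\langle C,P\rangle : P\text{ is an }n\times n\text{ permutation matrix}\}.$$
Daneshmand (2024) observed that attention in translation models approaches the solution of this problem layer by layer. That work proves that attention can run gradient descent on the regularized dual, and states an error bound $O(n^{3/2}e^{1/\lambda}/\sqrt L)$ at depth $L$, uniformly in $d$. It asks whether depth $\varepsilon^{-2}$ can be reduced to the $\log(1/\varepsilon)$ of Sinkhorn's algorithm. Behind this lies a broader question: *is slow, iterative alignment a feature of one construction, or is it forced by the architecture?*

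### 1.1 Alignment along a chain

Suppose the points form a chain $\cdots x-y-x-y\cdots$ in which each point is close only to its two neighbors. Whether a point is matched to the left or to the right is decided by the ends of the chain. A method that only passes messages between neighbors therefore needs a number of rounds proportional to the length. This reasoning is standard for anonymous networks and graph neural networks (Angluin, 1980; Loukas, 2020).

### 1.2 Why attention could do better

The argument does not apply directly to transformers. Attention is global, it can move the embeddings, and arbitrary weights can read coordinates as names. Transformers can double pointers (Sanford et al., 2024) and invert matrices by Newton's iteration (Giannou et al., 2024). Moreover, second-order algorithms solve regularized OT in time polynomial in $1/\lambda$ (Cohen et al., 2017).

Depth lower bounds for transformers usually rest on complexity conjectures (Merrill and Sabharwal, 2023; Sanford et al., 2024), or on causal masking and limited precision (Chen et al., 2024; Yang et al., 2025). Equivariant matchers are also known to confuse symmetric nodes (Méndez et al., 2026), but that obstruction does not depend on depth.

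### 1.3 Contributions

**Contribution (1): Iterative alignment is necessary.** For every choice of weights, there is an input on which a depth-$L$ transformer misplaces a fraction $\frac12-O(L/n)$ of its attention. The same input shows that exponential dependence on $1/\lambda$ is unavoidable. The main new step is a topological argument that reduces a transformer with arbitrary weights to local message passing.

**Contribution (2): The optimal depth.** We give matching upper bounds in four regimes. At fixed $\lambda$, the optimal depth is slightly smaller than the $\log(1/\varepsilon)$ asked for by Daneshmand (2024).

**Contribution (3): A barrier for other architectures.** Constant-factor approximation of the regularized plan is P-hard. Polylogarithmic depth is therefore unlikely for any model of polynomial size.

## 2 Background

### 2.1 Entropy regularization and error measures

For $\lambda>0$, let $P_\lambda$ minimize $\langle C,P\rangle+\lambda\sum_{ij}P_{ij}\log P_{ij}$ over doubly stochastic matrices (Cuturi, 2013). It is obtained by scaling the rows and columns of $K=(e^{-C_{ij}/\lambda})$. The scalings are unique up to a pair of reciprocal factors (Sinkhorn, 1967).

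Write $\operatorname{osc}(v)=\max_jv_j-\min_jv_j$. We evaluate a positive row-stochastic matrix $A$ in three ways.

- **Misalignment.** $\operatorname{mis}(A)$ is $\frac1n\sum A_{ij}$, summed over the pairs $(i,j)$ that belong to no optimal permutation. An input has *margin* $\delta$ if every non-optimal permutation costs at least $\mathrm{OPT}+\delta$.
- **Cost gap.** $\operatorname{gap}(A)=(\langle C,\widetilde A\rangle-\mathrm{OPT})/n$, where $\widetilde A$ is the rounding of Altschuler et al. (2017). It scales each column whose sum exceeds $1$ down to sum $1$, and then adds $rc^\top/\|r\|_1$, where $r,c$ are the row and column deficits. Rounding is continuous, and $\widetilde A$ is doubly stochastic.
- **Hilbert error.** $\operatorname{hil}_\lambda(A)=\max_i\operatorname{osc}_j\log(A_{ij}/[P_\lambda]_{ij})$. When $A$ is a scaling of $K$, this is the projective distance between column scalings used by Daneshmand (2024).

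### 2.2 The prompt

The prompt has $n$ data tokens
$$z_i=U_xx_i+U_yy_i+b(\|x_i\|^2,\|y_i\|^2)\in\mathbb R^w,$$
followed by $q$ auxiliary tokens with fixed values. The width $w$, the matrices $U_x,U_y$, the function $b$ and the auxiliary tokens are arbitrary. This includes the engineered prompt of Daneshmand (2024), with any amount of extra memory. There are no positional encodings or masks.

### 2.3 Transformer

Let $N=n+q$. Each of the $L$ layers applies $H$ attention heads,
$$z_i\leftarrow z_i+\sum_{h=1}^H\sum_{j=1}^NA^h_{ij}V_hz_j,\qquad A^h_{ij}=\operatorname{softmax}_j(z_i^\top W_hz_j),\tag{1}$$
and then a token-wise map
$$z_i\leftarrow\Phi(\xi_i)z_i+\varphi(\xi_i),\qquad \xi_i=(Rz_i,\ z_i^\top Gz_i),\qquad R\in\mathbb R^{p\times w}.\tag{2}$$
Here $\Phi$ and $\varphi$ are arbitrary continuous functions, matrix-valued and vector-valued respectively. Thus (2) covers layer normalization and feedforward blocks with $p$ hidden units. A block containing several such maps counts as several layers. The transformer is *attention-only* if (2) is the identity.

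All parameters may vary with the layer and with $n,d,\lambda,\varepsilon$. The *output* $A$ is the attention matrix of one head in layer $L$, restricted to the data tokens and row-normalized. The model of Daneshmand (2024) is attention-only with $H=2$ and $q=1$.

## 3 The Depth of Softmax Attention for OT

The main theorem limits every transformer of the above form.

> **Theorem 3.1 (Depth lower bound).** Let $n\equiv4\pmod 8$, $L\le n/100$, and
> $$d\ge 50\,nL^2H\,(HN+p).$$
> For every transformer with these parameters, there is an input of margin $\sqrt2$ on which the output satisfies:
>
> (a) $\operatorname{mis}(A)\ge\frac12-22L/n$;
>
> (b) $\operatorname{gap}(A)\ge 1/(6n)$;
>
> (c) $\operatorname{hil}_\lambda(A)\ge\min\{n,1/\lambda\}/1200$ for every $\lambda$ with $n\le e^{1/(8\lambda)}$;
>
> (d) $\operatorname{hil}_\lambda(A)\ge(C_\lambda n)^{-n}$ for every $\lambda>0$, where $C_\lambda$ depends only on $\lambda$.

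For the two-head model of Daneshmand (2024), $d\ge n^4$ suffices. The Gram matrix of the hard input depends only on $n$. Only its orientation in $\mathbb R^d$ depends on the weights.

Uniform attention already has Hilbert error at most $8/\lambda$. So (c) says that, below a depth exponential in $1/\lambda$, a transformer can gain only a constant factor over ignoring its input.

The next theorem shows that more depth does resolve each difficulty.

> **Theorem 3.2 (Depth upper bound).** Fix $n\ge2$, $\lambda,\delta>0$ and $\varepsilon<1/100$. For each guarantee below there is an $H$, independent of $d$, such that an attention-only transformer with $H$ heads and $q=1$ meets it on all inputs:
>
> (a) $\operatorname{hil}_\lambda\le\varepsilon$, or $\operatorname{gap}\le\varepsilon$, or $\operatorname{mis}\le\varepsilon$ under margin $\delta$, at depth $4n+2$;
>
> (b) $\operatorname{gap}\le\varepsilon$, at depth $O(\varepsilon^{-1}\log^{5/2}(n/\varepsilon))$;
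>
> (c) $\operatorname{hil}_\lambda\le\varepsilon$, at depth $O(e^{8/\lambda}\log(2+\frac1{\lambda\varepsilon}))$;
>
> (d) $\operatorname{hil}_\lambda\le\varepsilon$, at depth $O_\lambda(\log\frac1\varepsilon/\log\log\frac1\varepsilon)$.
>
> The implied constants do not depend on $n$.

Parts (b) and (c) simulate known algorithms. The number of heads may depend on $n,\lambda,\delta,\varepsilon$, and we do not bound it.

Define the *dimension-free depth* of a task as the least $L$ with the following property. For each admissible number of points there are $H,p,q$ such that, for every $d$, some depth-$L$ transformer performs the task on all inputs.

> **Corollary 3.3 (Optimal depth).** With or without token-wise maps, the dimension-free depths are as follows.

| Task | Number of points | Depth |
|---|---|---|
| $\operatorname{mis}\le1/4$ under margin $1$ | at most $n$ | $\Theta(n)$ |
| $\operatorname{gap}\le\varepsilon$ | at most $n$ | $\min\{n,1/\varepsilon\}$, up to a factor $O(\log^{5/2}\frac n\varepsilon)$ |
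| $\operatorname{hil}_\lambda\le1$, as $\lambda\to0$ | any | $\exp(\Theta(1/\lambda))$ |
| $\operatorname{hil}_\lambda\le\varepsilon$, $\lambda$ fixed, as $\varepsilon\to0$ | any | $\Theta(\log\frac1\varepsilon/\log\log\frac1\varepsilon)$ |

*Proof.* The upper bounds are Theorem 3.2. For the lower bounds, apply parts (a)–(d) of Theorem 3.1 with about $n$, $\min\{n,1/(7\varepsilon)\}$, $e^{1/(8\lambda)}$ and $100L$ points, respectively. ∎

Positional encodings and very wide feedforward blocks are outside Theorem 3.1. The following result does not depend on the architecture.

> **Theorem 3.4 (P-hardness).** Given $n$ pairs of rational points in the unit ball of $\mathbb R^n$ and $\lambda=\Omega(n^{-4})$, computing a matrix $A$ with $\operatorname{hil}_\lambda(A)\le1$ is P-hard under logspace reductions.

Consider any model whose layers have circuits of polynomial size and polylogarithmic depth, such as log-precision transformers (Merrill and Sabharwal, 2023). It cannot achieve constant Hilbert error at depth $\operatorname{polylog}(n/\lambda)$ unless P is contained in nonuniform NC. By contrast, one layer of fully converged Sinkhorn attention (Sander et al., 2022) returns $P_\lambda$ by definition.

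## 4 Discussions

In high dimension, layer-by-layer alignment is forced by the architecture. Width, large weights, precision and extra memory in the prompt do not remove it. Three questions remain.

*Positions and wide feedforward blocks.* Theorem 3.1 excludes positional encodings and the common choice $p=4d$. Either may give tokens usable names. For these models we have only the conditional bound from Theorem 3.4.

*Low dimension.* The proof needs $d$ polynomial in $n$. It does not determine the optimal depth for fixed $d$, and in particular for sorting.

*Typical inputs.* Our bounds are worst-case. For regular marginals, Sinkhorn's rate is polynomial in $\lambda$ (Chizat et al., 2024). It would be useful to know which property of word embeddings lets shallow models align them.

## References

- K. Ahn, X. Cheng, H. Daneshmand, S. Sra. Transformers learn to implement preconditioned gradient descent for in-context learning. NeurIPS, 2023.
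- J. Altschuler, J. Weed, P. Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. NeurIPS, 2017.
- D. Angluin. Local and global properties in networks of processors. STOC, 1980.
- C. Brauer, C. Clason, D. Lorenz, B. Wirth. A Sinkhorn–Newton method for entropic optimal transport. Preprint, 2017.
- J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. Combinatorica, 1992.
- L. Chen, B. Peng, H. Wu. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975, 2024.
- Z. Chen, J. Liu, X. Wang, J. Lu, W. Yin. On representing linear programs by graph neural networks. ICLR, 2023.
- L. Chizat, A. Delalande, T. Vaškevičius. Sharper exponential convergence rates for Sinkhorn's algorithm in continuous settings. Preprint, 2024.
- M. Cohen, A. Mądry, D. Tsipras, A. Vladu. Matrix scaling and balancing via box constrained Newton's method and interior point methods. FOCS, 2017.
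- M. Cuturi. Sinkhorn distances: lightspeed computation of optimal transport. NeurIPS, 2013.
- G. Cybenko. Approximation by superpositions of a sigmoidal function. Math. Control Signals Systems, 1989.
- H. Daneshmand. How do transformers align tokens? Provable optimal transport with transformers. arXiv:2410.19931, 2024.
- J. Franklin, J. Lorenz. On the scaling of multidimensional matrices. Linear Algebra Appl., 1989.
- A. Giannou, L. Yang, T. Wang, D. Papailiopoulos, J. Lee. How well can transformers emulate in-context Newton's method? Preprint, 2024.
- L. Goldschlager. The monotone and planar circuit value problems are log space complete for P. SIGACT News, 1977.
- M. Gromov. Isoperimetry of waists and concentration of maps. GAFA, 2003.
- E. Knill, R. Laflamme, L. Viola. Theory of quantum error correction for general noise. Phys. Rev. Lett., 2000.
- G. Li, Y. Chen, Y. Huang, Y. Chi, H. V. Poor, Y. Chen. Fast computation of optimal transport via entropy-regularized extragradient methods. arXiv:2301.13006, 2023.
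- A. Loukas. What graph neural networks cannot learn: depth vs width. ICLR, 2020.
- F. Méndez, P. Krzakala, G. Melo, C. Laclau, R. Flamary, F. d'Alché-Buc. Graph matching relaxations and amortization for supervised graph prediction. arXiv:2609.15437, 2026.
- W. Merrill, A. Sabharwal. The parallelism tradeoff: limitations of log-precision transformers. TACL, 2023.
- M. Sander, P. Ablin, M. Blondel, G. Peyré. Sinkformers: transformers with doubly stochastic attention. AISTATS, 2022.
- C. Sanford, D. Hsu, M. Telgarsky. Transformers, parallel computation, and logarithmic depth. ICML, 2024.
- H. Schneider, M. Schneider. Max-balancing weighted directed graphs and matrix scaling. Math. Oper. Res., 1991.
- R. Sinkhorn. Diagonal equivalence to matrices with prescribed row and column sums. Amer. Math. Monthly, 1967.
- J. von Oswald et al. Transformers learn in-context by gradient descent. ICML, 2023.
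- R. Winther. Some superlinear convergence results for the conjugate gradient method. SIAM J. Numer. Anal., 1980.
- A. Yang, M. Cadilhac, D. Chiang. Knee-deep in C-RASP: a transformer depth hierarchy. NeurIPS, 2025.

# Appendix

## A The Hard Prompt

Write $n=8s+4$ and $m=2s+1$. The assumption $L\le n/100$ gives $s\ge12L$. Let $(e_k)_{k\in\mathbb Z_m}$ be orthonormal vectors in $\mathbb R^d$, to be chosen later.

Data tokens are indexed by $(k,\sigma,\tau)\in\mathbb Z_m\times\{\pm1\}^2$. The four tokens with first index $k$ form *block* $k$. Set
$$x_{(k,\sigma,\tau)}=\sigma e_k,\qquad y_{(k,\sigma,\tau)}=\frac{\sigma e_k+\tau e_{k+1}}{\sqrt2},$$
except that $x=0$ in block $0$ and $y=0$ in block $s$. These two holes cut the ring into two chains. The independent signs, in the spirit of Cai et al. (1992), will prevent a token from acquiring a distant vector $e_l$.

**Optimal permutations.** Minimizing cost means maximizing the sum of matched inner products. Every $\langle x_i,y_j\rangle$ lies in $\{0,\pm1/\sqrt2\}$, so the input has margin $\sqrt2$. Consider the block assignment
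$$k\mapsto k-1\quad(1\le k\le s),\qquad k\mapsto k\quad(s<k\le2s),\qquad 0\mapsto s.\tag{3}$$
With signs matched inside the blocks, it gives every nonzero $x_i$ inner product $1/\sqrt2$. Every optimal permutation must therefore do the same.

This forces (3). The $x$'s of block $s$ can use only the $y$'s of block $s-1$, and exhaust them. Then block $s-1$ must use block $s-2$, and so on. Likewise block $s+1$ must use block $s+1$, then block $s+2$ must use block $s+2$, and so on.

**Local arrays.** A block is *$r$-deep* if its cyclic distances to $0$ and to $s$ both exceed $r$. An array $(M_{kl})_{k,l\in\mathbb Z_m}$, with entries in any vector space, is *$r$-local* if there are labels $\omega_k$, equal on all $r$-deep blocks, such that $M_{kl}$ depends only on $\omega_k$, $\omega_l$, and which of the cases $l=k-1$, $l=k$, $l=k+1$ or "far" holds.

We will use the following fact repeatedly.

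$(\star)$ *The row sums of an $r$-local array agree on all $(r+1)$-deep blocks. So do its column sums.*

To see this, first compute the sum as if every block were far. The result depends only on $\omega_k$. Then correct the three terms $k-1,k,k+1$, all of which carry the common label.

## B Proof of Theorem 3.1

**Proof sketch.** We define an idealized run of the transformer that treats all directions $e_k$ alike, and show that it is local. We then find a frame on which the actual run equals an idealized run. Finally, we show that local outputs have large error.

### B.1 The ideal run is local

Give token $i$ a formal state consisting of $b_i\in\mathbb R^w$ and matrices $T_{ik}\in\mathbb R^{w\times d}$, $k\in\mathbb Z_m$. It is meant to represent
$$z_i=b_i+\sum_kT_{ik}e_k.\tag{4}$$
The prompt has this form with coefficients that do not depend on the frame. We take these as the initial state.

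Fix a unit vector $e$. In the *ideal run at $e$*, attention weights and the $\xi_i$ are computed with the substitutions
$$z_i^\top Wz_j\ \longrightarrow\ b_i^\top Wb_j+\sum_k(T_{ik}e)^\top W(T_{jk}e),\qquad Rz_i\ \longrightarrow\ Rb_i,\tag{5}$$
for $W\in\{W_1,\dots,W_H,G\}$. Given these quantities, (1) and (2) are affine updates. We apply their linear parts to the $b_i$ and, for each $k$, to the $T_{ik}$. The term $\varphi(\xi_i)$ is added to $b_i$.

**Lemma B.1.** Consider an ideal run initially ($\ell=0$), or after either half of layer $\ell$. There are triples $\omega_k=(a_k,E_k,F_k)$ such that token $i=(k,\sigma,\tau)$ has
$$b_i=a_k,\qquad T_{ik}=\sigma E_k,\qquad T_{i,k+1}=\tau F_k.$$
All other $T_{il}$ vanish, including those of auxiliary tokens. The triples agree on all $\ell$-deep blocks.

*Proof.* Let $\pi_l$ be the permutation of tokens that flips $\sigma$ in block $l$ and $\tau$ in block $l-1$. Initially, replacing $i$ by $\pi_l(i)$ negates $T_{il}$ and preserves the rest of the state. Whenever this holds, the quantities (5) are invariant under $\pi_l$, so it still holds after the next update. In particular, a token fixed by $\pi_l$ has $T_{il}=0$. This gives the stated form.

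The last assertion holds for $\ell=0$. Assume it for $\ell-1$, and write $[X,Y]=(Xe)^\top W(Ye)$ for a given head. The logit from $(k,\sigma,\tau)$ to $(l,\sigma',\tau')$ is $a_k^\top Wa_l$ plus
$$\begin{cases}\sigma\tau'[E_k,F_l]&l=k-1,\\ \sigma\sigma'[E_k,E_l]+\tau\tau'[F_k,F_l]&l=k,\\ \tau\sigma'[F_k,E_l]&l=k+1,\\ 0&\text{otherwise.}\end{cases}\tag{6}$$

For the query $i=(k,+,+)$, consider the contribution of block $l$ to the softmax denominator, and to the numerators of the updates of $b_i$, $T_{ik}$ and $T_{i,k+1}$. By (6), these contributions form $(\ell-1)$-local arrays. The contribution of the auxiliary tokens depends on $k$ only through $a_k$. By $(\star)$, the updated triples agree on $\ell$-deep blocks. The token-wise map then applies the same function to every triple. ∎

### B.2 Some frame realizes an ideal run

**Challenge.** We need a frame on which certain bilinear forms are multiples of the identity. For a fixed list of forms, such frames are known from the construction of quantum codes (Knill et al., 2000). Here the forms at one layer depend on the values of those at earlier layers. Passing to a smaller subspace at every layer would require $d$ exponential in $L$.

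The next lemma lets us handle all layers at once. It is a covering argument of Lusternik–Schnirelmann type, related to the waist inequalities of Gromov (2003).

**Lemma B.2.** Let $g:S^{d-1}\to\mathbb R^M$ be continuous and even, and let $d>(M+1)r$. Then some fiber of $g$ meets the kernel of every linear map $\mathbb R^d\to\mathbb R^r$.

*Proof.* Suppose not. For each $c\in\mathbb R^M$, choose a linear map $\Lambda_c:\mathbb R^d\to\mathbb R^r$ with no zero on $g^{-1}(c)$. Then $O_c=\mathbb R^M\setminus g(S^{d-1}\cap\ker\Lambda_c)$ is an open neighborhood of $c$.

Take a simplex containing the image of $g$. Subdivide it barycentrically, at least once, until the star of each vertex $v$ lies in some $O_c$. Put $\Lambda_v=\Lambda_c$ for such a $c$. The vertices of a barycentric subdivision can be colored by $0,\dots,M$ so that no simplex repeats a color.

Let $\theta_v$ be the barycentric coordinate function of $v$, and define
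$$\Psi(e)=\Big(\sum_{v\text{ of color }a}\theta_v(g(e))\,\Lambda_ve\Big)_{a=0}^M\in\mathbb R^{(M+1)r}.$$
This map is continuous and odd. At each $e$, at least one coefficient $\theta_v(g(e))$ is positive, and at most one of each color is. For each such $v$ we have $\Lambda_ve\ne0$. Hence $\Psi$ has no zero. But the Borsuk–Ulam theorem states that every continuous odd map $S^{d-1}\to\mathbb R^k$ with $k<d$ has a zero. ∎

**Proposition B.3.** Under the assumptions of Theorem 3.1, there is an orthonormal frame on which all attention matrices of the actual transformer equal those of an ideal run.

*Proof.* The run uses $L(H+1)$ forms $W$, each evaluated on a particular state. For each of them and each $k$, record the four numbers
$$(Xe)^\top W(Ye),\qquad X,Y\in\{E_k,F_{k-1}\},$$
where $E_k,F_{k-1}$ come from that state of the ideal run at $e$. This defines a map $g:S^{d-1}\to\mathbb R^M$ with $M=nL(H+1)$.

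By Lemma B.1, the ideal run uses $e$ only through the recorded numbers. Induction over the layers shows that $g$ is continuous and even, and that vectors in the same fiber of $g$ have the same ideal run.

Put $r=14L(HN+p)$. Then $(M+1)r\le42nL^2H(HN+p)<d$. Take the fiber given by Lemma B.2, and fix its common ideal run. All the states are now fixed.

Choose $e_0,\dots,e_{m-1}$ successively in this fiber, requiring the following of $e_k$.

1. It is orthogonal to $e_l$ for all $l<k$.
2. For each form $W$, with its state, and each $X\in\{E_k,F_{k-1}\}$, we have $(Xe_k)^\top W\zeta=\zeta^\top W(Xe_k)=0$. Here $\zeta$ ranges over all $b_j$, and over $E_le_l$ and $F_{l-1}e_l$ for $l<k$.
3. For each token-wise map, with its state, we have $RE_ke_k=RF_{k-1}e_k=0$.

These are at most $m+4L(H+1)(N+2m)+2pL\le r$ homogeneous linear conditions. So the choice is always possible.

We show inductively that the actual run on this frame satisfies (4). It does so initially. If (4) holds at some stage, condition 2 removes all cross terms and leaves
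$$z_i^\top Wz_j=b_i^\top Wb_j+\sum_k(T_{ik}e_k)^\top W(T_{jk}e_k).$$
Each nonzero summand is, up to sign, a coordinate of $g(e_k)$, so it equals its ideal value. Condition 3 gives $Rz_i=Rb_i$. Both runs therefore use the same attention weights and the same $\xi_i$, and (4) persists. ∎

Fix this frame for the rest of the proof.

### B.3 Parts (a) and (b)

The output $A$ and its rounding $\widetilde A$ are invariant under every $\pi_l$. For either matrix, the mass sent from a token of block $k$ to block $l$ is thus independent of the token. These masses form an $m\times m$ *block matrix*. Row and column sums at the token level equal the corresponding sums of the block matrix.

By Lemma B.1 and (6), the block sums of the exponentiated output logits are $(L-1)$-local. Adjoining the row sums to the labels and using $(\star)$ shows that the block matrix of $A$ is $L$-local. In the same way, scaling down the columns gives an $(L+1)$-local array. Adding the rank-one correction shows that the block matrix of $\widetilde A$ is $(L+2)$-local.

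Suppose a row-stochastic block matrix is $r$-local. Every $(r+1)$-deep block $k$ then sends the same mass $\alpha$ to block $k-1$ and the same mass $\alpha'$ to block $k$, with $\alpha+\alpha'\le1$. Each of the two ranges in (3) contains at least $s-2r-3$ such blocks. Hence
$$\operatorname{mis}\ \ge\ \frac{4(s-2r-3)\big[(1-\alpha)+(1-\alpha')\big]}{n}\ \ge\ \frac12-\frac{8r+14}{n}.$$

Taking $r=L$ proves (a). Taking $r=L+2$ gives $\operatorname{mis}(\widetilde A)\ge0.12$. By Birkhoff's theorem, $\widetilde A$ is a mixture of permutations, and the non-optimal ones must have total weight at least $0.12$. The margin gives $\operatorname{gap}(A)\ge0.12\sqrt2/n\ge1/(6n)$, which is (b).

### B.4 Parts (c) and (d)

**Reduction to a recurrence.** The plan $P_\lambda$ is a scaling of $(e^{2\langle x_i,y_j\rangle/\lambda})$. By uniqueness and sign symmetry, the scalings are constant on blocks.

Place the $x$'s of block $k$ at position $2k$ of the cycle $\mathbb Z_{2m}$, and its $y$'s at position $2k+1$. The holes are at positions $0$ and $m$. Let $u_t$ be twice the scaling at position $t$, and put
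$$\kappa=\cosh(\sqrt2/\lambda)-1.$$
The kernel averaged over a block equals $1+\kappa$ between adjacent positions that are not holes, and equals $1$ otherwise. The $u_t$ scale this $m\times m$ kernel to a doubly stochastic matrix.

The reflections $t\mapsto-t$ and $t\mapsto m-t$ preserve the kernel, with the second exchanging rows and columns. By uniqueness we may normalize so that $u_t=u_{-t}=u_{m-t}$. In particular, $u_{t+m}=u_t$ and $u_s=u_{s+1}$. The even and odd positions have the same sum $B$. Since the kernel is at least $1$, we have $B^2\le m$.

Take a row $i$ in block $0$. As $x_i=0$, this row of $P_\lambda$ is proportional to $u_{2k+1}$ on block $k$. By (6), the same row of $A$ is constant over all $L$-deep blocks. Their positions $2k+1$, reduced modulo $m$, cover $[2L+2,\,2s-2L]$, which contains $[s/2,\,s+1]$. Therefore
$$\operatorname{hil}_\lambda(A)\ge\Lambda:=\operatorname{osc}\{\log u_t: s/2\le t\le s+1\}.$$

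From now on reset $u_0=u_m=0$, keeping $B$ unchanged. The scaling equations are
$$1/u_t=B+\kappa(u_{t-1}+u_{t+1}),\qquad1\le t\le2s.\tag{7}$$
With $f_t=\kappa u_tu_{t+1}$, they give
$$f_0=0,\qquad f_{t-1}+f_t=1-Bu_t,\qquad \frac{u_{t-1}}{u_{t+1}}=\frac{f_{t-1}}{f_t}\qquad(1\le t\le s).\tag{8}$$

**Part (c).** Suppose $n\le e^{1/(8\lambda)}$. Since $n\ge100$, we have $1/\lambda>36$, and hence $\kappa\ge e^{1.25/\lambda}\ge m^{10}$. It suffices to prove that $\Lambda>\min\{s,\log\kappa\}/120$. Assume the contrary.

As $f_s\le1$, we have $u_s=u_{s+1}\le\kappa^{-1/2}$. Let $t_0\ge1$ be the least index such that $u_t\le\kappa^{-1/4}$ for all $t_0\le t\le s+1$. The assumed bound on $\Lambda$ gives $t_0\le\lceil s/2\rceil$.

On this interval $Bu_t\le m^{-2}$. With $J=f_s-\frac12$, equation (8) yields
$$\big|f_t-\tfrac12-(-1)^{s-t}J\big|\le1/m,\qquad t_0-1\le t\le s.\tag{9}$$

There are at least $s/5$ indices $t\equiv s\pmod2$ in $[s/2+1,\,s]$. If $|J|>1/m$, the corresponding numbers $\log(f_{t-1}/f_t)$ all have the same sign. Since $0<f_t\le1$ there, each has magnitude at least $2|J|-2/m$. By (8) their sum telescopes, so its magnitude is at most $\Lambda$. In all cases, then, $|J|\le1/m+3\Lambda/s$. Substituting into (9),
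$$|f_t-\tfrac12|\le\theta:=2/m+3\Lambda/s<\tfrac14,\qquad t_0-1\le t\le s.$$

Because $f_0=0$, it follows that $t_0\ge2$. It also follows that $|\log(f_{t-1}/f_t)|\le8\theta$ for $t_0\le t\le s$. Applying (8) at most $s/2$ times, starting from $u_s$ or $u_{s+1}$, gives
$$u_{t_0-1}\le\kappa^{-1/2}e^{4s\theta}\le\kappa^{-1/2}e^{4+12\Lambda}\le\kappa^{-1/4}.$$
This contradicts the minimality of $t_0$, and proves (c).

**Part (d).** Let $\lambda$ be arbitrary, and put $C_\lambda=(1+\kappa)^2/\kappa$. Since $u_{t-1}+u_{t+1}\le B$, equation (7) gives
$$\frac1{(1+\kappa)B}\le u_t\le\frac1B.$$
Consequently $f_t\ge1/(C_\lambda m)$ for $1\le t\le s$.

Let $\Delta_t=u_{t+1}-u_t$. Subtracting consecutive equations in (7) gives
$$\Delta_{t-1}=-\Delta_{t+1}-\Delta_t/f_t.$$
We have $\Delta_s=0$ and $\Delta_0=u_1$. With $\Gamma=1+C_\lambda m$, iteration gives $u_1\le\Gamma^{s-1}|\Delta_{s-1}|$. Hence
$$\Lambda\ge\Big|\log\frac{u_s}{u_{s-1}}\Big|\ge B|\Delta_{s-1}|\ge\frac{\Gamma^{1-s}}{1+\kappa}\ge\Gamma^{-s}\ge(C_\lambda n)^{-n}.$$
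This completes the proof of Theorem 3.1. ∎

## C Proof of Theorem 3.2

### C.1 Scalar programs

In a *scalar program*, each data token has finitely many real registers, initially zero. In one *round*, every token applies the same continuous function to its registers. Token $i$ then receives finitely many sums
$$\sum_je^{-\beta C_{ij}}f_j\qquad\text{or}\qquad\sum_je^{-\beta C_{ji}}f_j,$$
where $f$ is a register and $\beta\ge0$ is a constant. The choice $\beta=0$ gives global sums. A final continuous function produces $v_i$, and the output is $\operatorname{softmax}_j(-\beta C_{ij}+v_j)$ for a constant $\beta$.

Since $C$ ranges over the compact set $[0,4]^{n\times n}$, the functions need only be continuous on the register values that occur.

**Lemma C.1.** An attention-only transformer of depth $2t+2$, with $q=1$ and $H$ independent of $d$, can reproduce a $t$-round program with arbitrarily small uniform error in $v$.

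*Proof.* We use an auxiliary token to recover the softmax denominator, as in Daneshmand (2024). Take the prompt $(x_i,y_i,\|x_i\|^2,\|y_i\|^2,\chi_i,1,0,\dots,0)$, with $\chi_i=1$ on data tokens. On the auxiliary token, only the constant coordinate $1$ is nonzero. Write each result to a fresh coordinate, and multiply each token-wise function by $\chi_i$.

The bilinear logit
$$-\beta\big(\|x_i\|^2\chi_j+\chi_i\|y_j\|^2-2\langle x_i,y_j\rangle\big)$$
equals $-\beta C_{ij}$ on data pairs and zero otherwise. With values $(f_j,1-\chi_j)$, the head returns
$$\Big(\sum_je^{-\beta C_{ij}}f_j,\ 1\Big)\Big/\Big(1+\sum_je^{-\beta C_{ij}}\Big).$$
The second entry is at least $1/(n+1)$, so the next continuous function can take the quotient. Transposed sums are handled in the same way.

For token-wise functions, let $\theta_i$ be affine in the registers and in $\chi_i$. A head with logit $\theta_i(1-\chi_j)$ and value $1-\chi_j$ returns $e^{\theta_i}/(n+e^{\theta_i})$, which is a sigmoid unit. Linear combinations of sigmoid units approximate every continuous function uniformly on compact sets (Cybenko, 1989).

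Each round therefore takes two layers, and two more produce $v$ and the output. By compactness, the accumulated error can be made arbitrarily small, independently of $d$. ∎

It remains to give scalar programs with error at most $\varepsilon/2$.

### C.2 Part (c): Sinkhorn's iteration

Let $A(v)_{ij}=\operatorname{softmax}_j(-C_{ij}/\lambda+v_j)$, and let $c_j$ be its column sums. The Sinkhorn map $S(v)=v-\log c$ costs two rounds. Its Jacobian is the stochastic matrix
$$M_{jk}=\frac1{c_j}\sum_iA_{ij}A_{ik}.$$

Put $\gamma=e^{-8/\lambda}$. Two entries in the same column of $A(v)$ differ by a factor of at most $1/\gamma$. Both $M_{jk}$ and $c_k/n$ are averages of column $k$, so
$$\gamma\,c_k/n\le M_{jk}\le\gamma^{-1}c_k/n.\tag{10}$$
Thus $M$, and hence $S$, contracts $\operatorname{osc}$ by the factor $1-\gamma$. This is a form of the contraction of Franklin and Lorenz (1989).

Let $v^*$ satisfy $A(v^*)=P_\lambda$, so that $S(v^*)=v^*$. Every vector $S(v)=-\log(K^\top(1/Ke^v))$ has oscillation at most $4/\lambda$, and so does $v^*$. Since $\operatorname{hil}_\lambda(A(v))=\operatorname{osc}(v-v^*)$, the error after $t$ iterations from zero is at most $(4/\lambda)(1-\gamma)^t$. This proves (c).

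### C.3 Part (a): compression to $2n$ rounds

The argument follows the use of color refinement and the Stone–Weierstrass theorem for linear programs by Chen et al. (2023).

Consider functions of $(C,i)\in[0,4]^{n\times n}\times[n]$. Let $\mathcal F_0$ be the constants. Let $\mathcal F_{t+1}$ be the algebra generated by $f$, $Kf$ and $K^\top f$ for $f\in\mathcal F_t$. Every element of $\mathcal F_t$ can be computed in $t$ rounds.

Fix $C,C'$, and restrict these algebras to $\{C,C'\}\times[n]$. The restrictions form an increasing chain in a space of dimension at most $2n$, and each determines the next. The chain is therefore constant from $t=2n$ onward.

A unital algebra of functions on a finite set consists of all functions that are constant on the classes of a partition. The stable algebra is thus closed under all pointwise operations, as well as under $K$ and $K^\top$. It contains the restriction of every Sinkhorn iterate.

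Consequently, no Sinkhorn iterate separates two points that $\mathcal F_{2n}$ fails to separate. By Stone–Weierstrass, every iterate is a uniform limit of elements of $\mathcal F_{2n}$. Together with C.2, this gives arbitrarily small Hilbert error in $2n$ rounds.

Finally, $\langle C,P_\lambda\rangle\le\mathrm{OPT}+\lambda n\log n$. Under margin $\delta$, Birkhoff's theorem then gives $\operatorname{mis}(P_\lambda)\le\lambda n\log n/\delta$. Taking $\lambda$ and the Hilbert error small enough proves the other two guarantees.

### C.4 Part (b): an extragradient method

We use Theorem 1 of Li et al. (2023), specialized to uniform marginals. For a nonnegative cost matrix $W$ with largest entry $1$, their Algorithm 1 runs for $O(\varepsilon^{-1}\log^{5/2}(n/\varepsilon))$ iterations. The rounding of its last iterate has average cost within $\varepsilon$ of the optimum.

The algorithm starts from the uniform matrix. Each iterate and midpoint is the row normalization of
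$$A_{ij}^{1-\eta}\exp\big(-\eta'(W_{ij}/2+g_j)\big),$$
where $A$ is the current iterate. The constants $\eta,\eta'$ depend only on $n$ and $\varepsilon$, and $g_j$ is a continuous function of earlier sums of column $j$.

Apply it to $W=C/4+1-\max_{ij}C_{ij}/4$, with accuracy $\varepsilon/8$. The additive constant cancels in the normalization. Every matrix in the run thus has the form $\operatorname{softmax}_j(-\beta C_{ij}+v_j)$, with $\beta$ known in advance. Its column sums cost two rounds, which proves (b).

### C.5 Part (d): Newton steps with a superlinear solver

We combine Newton's method for OT (Brauer et al., 2017) with the superlinear Krylov estimate of Winther (1980). Constants here depend only on $\lambda$.

Suppose $\Delta=v^*-v$ has $\operatorname{osc}(\Delta)\le\eta$, where $\eta$ is small. Let $r=S(v)-v$, and evaluate $M$ and $c$ at $v$. Along the segment from $v$ to $v^*$, each $\log M_{jk}$ changes by at most $3\eta$. Since the Jacobians are stochastic, integration gives
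$$\|(I-M)\Delta-r\|_\infty=O(\eta^2).\tag{11}$$

Use the inner product $\frac1n\sum_jc_jf_jg_j$, and let $\bar r$ be $r$ minus its mean. Then $\|\bar r\|\le2\eta$. The matrix $M$ is self-adjoint and positive semidefinite. By (10), its trace is at most $1/\gamma$. Its eigenvalues $\mu_1\ge\mu_2\ge\cdots$ on mean-zero vectors, padded with zeros, therefore satisfy
$$0\le\mu_l\le\min\{1-\gamma,\ 1/(\gamma l)\}.$$

The polynomial
$$\pi(x)=\prod_{l\le k}\frac{x-\mu_l}{1-\mu_l}=1-(1-x)Q(x)$$
has magnitude at most $\gamma^{-2k}/k!$ on these eigenvalues. This is at most $\eta$ for some $k=O(\log\frac1\eta/\log\log\frac1\eta)$. Hence $\|\bar r-(I-M)Q(M)\bar r\|\le2\eta^2$. The coefficients of $Q$ are bounded in terms of $k$ and $\gamma$.

In $O(k)$ rounds, compute $\bar r,M\bar r,\dots,M^k\bar r$ and their Gram matrix. Each token then finds the coefficients $a$ that minimize
$$\|\bar r-(I-M)h\|^2+\zeta\|a\|_2^2,\qquad h=\sum_{l<k}a_lM^l\bar r.$$
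For $\zeta>0$, the minimizer is continuous in the Gram matrix. If $\zeta$ is small enough, comparison with $Q$ shows that $\rho=\bar r-(I-M)h$ has $\|\rho\|\le3\eta^2$.

The vector $h'=h+\rho$ has residual $M\rho$, and $\|M\rho\|_\infty\le3\eta^2/\gamma$ by (10). Combining this with (11) and the contraction of $M$,
$$\operatorname{osc}(h'-\Delta)\le\gamma^{-1}\operatorname{osc}\big((I-M)(h'-\Delta)\big)=O(\eta^2).$$

Once $\eta$ is below a constant, replacing $v$ by $v+h'$ therefore improves the error bound to $\eta^{3/2}$. A constant number of Sinkhorn steps reaches that regime. The costs of the later steps grow geometrically, and their sum is $O(\log\frac1\varepsilon/\log\log\frac1\varepsilon)$. ∎

## D Proof of Theorem 3.4

We reduce from the evaluation of monotone circuits of fan-in two, which is P-complete (Goldschlager, 1977). We encode the gate values in the potentials of a max-balanced graph, in the sense of Schneider and Schneider (1991).

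**The graph.** Number the gates $g=1,\dots,D$ in topological order, with $D\ge2$. Start with vertices $\mathsf F$ and $\mathsf T$, representing the input values. Add an arc $\mathsf T\to\mathsf F$ of cost $4$ and an arc $\mathsf F\to\mathsf T$ of cost $2$.

For an OR gate $g$, add a vertex $g$, arcs from its inputs to $g$, and a new path of $D$ arcs from $g$ to $\mathsf F$. For an AND gate, do the same with all these arcs reversed. Each arc of gate $g$ has cost $3(g+1)$. The graph is strongly connected after each gate is added.

Finally, give every remaining ordered pair of distinct vertices an arc of cost $c_{\max}=3D+9$, and put $c_{ii}=0$. Let $n$ be the number of vertices.

**The potentials.** These are used only in the analysis. Put $h_{\mathsf F}=0$ and $h_{\mathsf T}=1$. For a gate $g$, let $a$ be the maximum (OR) or minimum (AND) of the potentials of its inputs. Set $h_g=\frac D{D+1}a$, and interpolate linearly along its path. False gates have potential $0$, and true gates have potential at least $(\frac D{D+1})^D\ge1/e$.

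Define the reduced costs $\tilde c_{ij}=c_{ij}-h_i+h_j$. For an OR gate, the path arcs and the arc from a maximizing input all have reduced cost $3(g+1)-\frac a{D+1}$. For an AND gate, the corresponding value is $3(g+1)+\frac a{D+1}$. In both cases the other input arc has reduced cost at least as large, and all earlier arcs have smaller reduced cost. The arcs added last have larger reduced cost than all the others.

It follows that *every arc lies on a simple directed cycle on which its reduced cost is maximal*.

**The scaling.** Let $\beta=100n^2$ and $\widetilde K_{ij}=e^{-\beta\tilde c_{ij}}$. For each arc $(i,j)$, send $\widetilde K_{ij}$ units of flow around its cycle. The resulting circulation $F$ satisfies $\widetilde K_{ij}\le F_{ij}\le n^2\widetilde K_{ij}$ for $i\ne j$.

Since $\tilde c_{ij}\ge3$ off the diagonal, the row sums of $F$ are at most $1/2$. Filling in the diagonal makes $F$ doubly stochastic, with $|\log(F_{ij}/\widetilde K_{ij})|\le2\log n$ for all $i,j$.

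Let $P_{ij}=\widetilde K_{ij}e^{u_i-v_j}$ be the doubly stochastic scaling of $\widetilde K$. Sort the $2n$ numbers $u_i,v_j$. Suppose two consecutive values differ by more than $2\log n$, and let $I,J$ be the rows and columns above this gap. Then $P>F$ on $I\times J^c$ and $P<F$ on $I^c\times J$, and at least one of these sets is nonempty. This is impossible, because for every doubly stochastic matrix the difference between the masses of these two sets is $|I|-|J|$.

Thus $|u_i-v_j|\le4n\log n$ for all $i,j$. For the output gate $g$,
$$\Big|\frac1\beta\log\frac{P_{\mathsf{FF}}}{P_{\mathsf Fg}}-c_{\mathsf Fg}-h_g\Big|\le\frac{8n\log n}\beta.$$
A matrix within Hilbert error $1$ of $P$ therefore determines $h_g$ to within $0.1$. This decides the value of the circuit.

**The points.** Let $x_i$ be the $i$-th standard basis vector of $\mathbb R^n$, and set
$$y_j=-\frac{(c_{1j},\dots,c_{nj})}{n\,c_{\max}},\qquad\lambda=\frac2{\beta n\,c_{\max}}.$$
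Then $C_{ij}/\lambda$ equals $\beta c_{ij}$ plus a term depending only on $j$, so $P_\lambda=P$. The points lie in the unit ball, $1/\lambda=O(n^4)$, and the instance is computable in logarithmic space. ∎
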